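# ARGO, One Coordinate at a Time: A Short Convergence Proof with Corrected Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

ARGO lets weak devices take part in Byzantine-resilient learning by computing gradients on sub-models. We derive its convergence theorem from two short lemmas, one on the error of a single partial derivative and one on the progress of a single step. The proof needs no angle estimate, partition of the parameter space or normal approximation. It keeps the whole range of learning rates and covers both strongly convex and non-convex losses. Two examples show that the original constants make the theorem false in general, so we prove it with corrected ones. We also give explicit conditions under which the original bound follows unchanged. When the expected number of updated coordinates is constant, our error term no longer contains the ratio of the dimension to that number.

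*Keywords:* Distributed learning, Hardware heterogeneity, Byzantine resilience, Inexact gradients

## 1. Introduction

Much of the data used in machine learning is produced on personal devices. These devices may be too weak to differentiate a large model, and some of them cannot be trusted. Boubouh, Boussetta, Guerraoui and Maurer [1] designed ARGO for this setting. Each worker reports as many partial derivatives as it can afford, and the server updates the coordinates that receive enough reports.

Their main theorem states that

$$\lim_{K\to\infty}\ \min_{k\le K}\ \mathbb E\|\nabla\mathcal L(w_k)\|^2\le \frac{d\,\Delta U_0}{\beta_0(1-\Delta V_0)}. \tag{1}$$

Here $d$ is the dimension, $\Delta$ measures the robustness of the aggregation, $U_0$ and $V_0$ measure the workers' errors, and $\beta_0$ estimates the number of coordinates updated per step. The proof bounds the angle between the expected update and the gradient inside a certain region, and treats trajectories that leave this region separately. Is this machinery needed?

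We show that it is not. Smoothness bounds the change in the loss by a sum with one term per updated coordinate, and each term is a scalar second-moment computation. The complete argument is in Section 5.2.

**Our statement differs from (1) in its constants, because (1) is false in general.** The original constants overlook that fast workers are heard more often than slow ones. They also omit part of the masking noise. Section 6 gives a counterexample for each omission. Our theorem has the form (1) with both effects included, and Corollary 1 recovers (1) itself in two regimes.

## 2. Related Work

The closest works are [1] and its conference predecessor [2], whose angle argument comes from Blanchard et al. [3]. We know of no other proof for this protocol. Our comments on [1] concern the May 2023 manuscript and its supplement. We have not examined the text of the later journal version.

Other works treat an imperfect update as an inexact gradient. The descent inequality (3) below is standard there; see Friedlander and Schmidt [4] and Li et al. [5]. Ajalloeian and Stich [6] obtain error terms of the same shape as ours and cover random sparsification. They bound bias and noise separately, and shrink the learning rate as the relative noise grows. Allouah et al. [7] obtain such error terms for robust aggregation of full gradients, and Gaucher et al. [8] derive them by reduction to [6].

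Mohtashami et al. [9] analyze masked training, and Zhou et al. [10] relate its convergence to the number of workers covering each parameter. Wang et al. [11] identified a bias toward fast workers in federated averaging. Our first example is an instance of the same phenomenon.

We borrow the inexact-gradient viewpoint, together with the usual Polyak–Łojasiewicz argument for linear convergence [12]. What we add is to condition on the workers who report one coordinate, instead of on the whole updated block. A single mean squared error then accounts for masking, sampling, participation and aggregation. No convergence result from the works above is used.

## 3. Preliminaries

There are $n$ workers, of which at most $f$ are Byzantine. The others form the set $\mathcal C$ and hold disjoint datasets $\mathcal S_i$. The objective $\mathcal L(w)$, for $w\in\mathbb R^d$, is the average of a differentiable loss $\ell(w,x)$ over their data. As in [1], $\mathcal L^*=\inf\mathcal L$ is finite. We write $\partial_j$ for the $j$-th partial derivative in the parameter.

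### 3.1. Device heterogeneity

A correct worker with computation rate $\lambda_i$ and mini-batch size $s_i$ can report $\min\{\tau\lambda_i/s_i,d\}$ coordinates, rounded down, within the waiting time $\tau$.

Mini-batches are drawn uniformly without replacement. Averaging over a mini-batch therefore multiplies a variance by the finite-population factor

$$\eta_i=\frac{|\mathcal S_i|-s_i}{s_i(|\mathcal S_i|-1)},$$

with $\eta_i=0$ for a full batch.

### 3.2. Masking schemes

A masking maps $w$ and a set of active coordinates to a sub-model $z$, possibly using private randomness. As in [1], only the active coordinates are constrained.

**Definition 1.** Let $\mathbb E_{\mathcal M}$ and $\operatorname{Var}_{\mathcal M}$ refer to a masking whose active set is uniform among the sets of a given size that contain $j$. The masking is *$(\epsilon,M',Q')$-controlled* if, for every size in use and all $w,x,j$,

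$$|\mathbb E_{\mathcal M}\,\partial_j\ell(z,x)-\partial_j\ell(w,x)|\le\epsilon_j,\qquad \operatorname{Var}_{\mathcal M}\partial_j\ell(z,x)\le M'+Q'\,(\partial_j\ell(w,x))^2 .$$

The proofs of Section 5.2 also allow $M'$ and $Q'$ to depend on $w$.

### 3.3. Robust aggregation

Fix a quorum size $v>f$.

**Definition 2.** A rule AR is *$\Delta$-robust* if, whenever a set $\mathcal Q$ of at least $v$ workers reports estimates $X_i$ of $\partial_j\mathcal L(w)$,

$$\mathbb E\big(\mathrm{AR}(X_i:i\in\mathcal Q)-\partial_j\mathcal L(w)\big)^2\le\frac{\Delta}{|\mathcal C\cap\mathcal Q|}\sum_{i\in\mathcal C\cap\mathcal Q}\mathbb E\big(X_i-\partial_j\mathcal L(w)\big)^2 .$$

The expectations are taken given $\mathcal Q$ and the earlier steps of the execution.

### 3.4. Assumptions

We keep the assumptions of [1] and their numbering. Each is required for all $w,w'\in\mathbb R^d$, $j\in[d]$ and $i\in\mathcal C$.

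**Assumption 1** (Smoothness). $|\partial_j\mathcal L(w')-\partial_j\mathcal L(w)|\le L\|w'-w\|$.

**Assumption 2** (Strong convexity, used only in Theorem 1). For some $\mu>0$,
$$\mathcal L(w')\ge\mathcal L(w)+\langle\nabla\mathcal L(w),w'-w\rangle+\tfrac\mu2\|w'-w\|^2 .$$

**Assumption 3** (Bounded bias). $|\mathbb E_{x\sim\mathcal S_i}\partial_j\ell(w,x)-\partial_j\mathcal L(w)|\le\delta_{ij}$.

**Assumption 4** (Non-uniform variance). $\operatorname{Var}_{x\sim\mathcal S_i}\partial_j\ell(w,x)\le M_w+Q_w(\partial_j\mathcal L(w))^2$.

## 4. The ARGO Protocol

### 4.1. Overview of the protocol

The execution starts from a fixed $w_1$. Step $k$ proceeds as follows.

1. The server selects $q\ge v$ workers at random. Each selected worker $i$ has a report length $b_i$. The others have $b_i=0$.
2. The server broadcasts $w_k$ and a uniformly random ordering of $[d]$. Worker $i$ sends a value $X_{ij}$ for each $j$ among the first $b_i$ coordinates. A correct worker masks $w_k$ with these coordinates active, obtaining $z_i$, and sends the mini-batch average of $\partial_j\ell(z_i,x)$. Byzantine values are arbitrary.
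3. Let $\mathcal Q_j$ be the set of workers reporting $j$, let $\mathcal C_j=\mathcal C\cap\mathcal Q_j$, and let $\mathcal B_k=\{j:|\mathcal Q_j|\ge v\}$. The server sets $a_j=\mathrm{AR}(X_{ij}:i\in\mathcal Q_j)$ for $j\in\mathcal B_k$ and $a_j=0$ otherwise. It then updates $w_{k+1}=w_k-\gamma a$.

The ordering, the mini-batches and the private masking randomness are drawn independently once the lengths are fixed. This convention is implicit in [1], in the passage from (38) to (39) of its supplement. Section 5.3 lifts it for Byzantine lengths. We write $\mathbb E_k$ for expectation given everything before step $k$.

### 4.2. Participation

Since the ordering is uniform, every coordinate is updated with the same conditional probability $p_k=\mathbb E_k|\mathcal B_k|/d$. For the same reason, the share

$$\pi_i=\mathbb E_k\left[\frac{\mathbf 1\{i\in\mathcal C_j\}}{|\mathcal C_j|}\ \middle|\ j\in\mathcal B_k\right]$$

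of a correct worker does not depend on $j$. The shares sum to one. Let $\kappa$ be any constant such that $\pi_i\le\kappa/|\mathcal C|$ for all $i$ at all steps.

This adds no hypothesis. Indeed, $|\mathcal C_j|\ge v-f$ for $j\in\mathcal B_k$, so $\kappa=|\mathcal C|/(v-f)$ always works. One may take $\kappa=1$ when the conditional law of the lengths is symmetric in the correct workers, for instance when the $q$ lengths are redrawn i.i.d. at each step.

## 5. Theoretical Guarantees

### 5.1. Overview of the main result

Fix any $\theta>0$, for instance $\theta=1$, and put

$$\begin{aligned}
U_{ij}(w)&=\big(Q'+(1+\theta)\eta_i\big)M_w+M'+(1+\theta)\delta_{ij}^2+(1+\theta^{-1})(\epsilon_j^2+Q'\delta_{ij}^2),\\
V_i(w)&=\big(Q'+(1+\theta)\eta_i\big)Q_w+(1+\theta)Q',
\end{aligned}$$

$$U=\sup_w\frac{\kappa}{|\mathcal C|}\sum_{i\in\mathcal C}\sum_{j=1}^dU_{ij}(w),\qquad V=\sup_w\frac{\kappa}{|\mathcal C|}\sum_{i\in\mathcal C}V_i(w).$$

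If $\epsilon=0$ and $Q'=0$, we also allow $\theta=0$ and omit the last term of $U_{ij}$. We take $U$ to be finite, since otherwise there is nothing to prove.

**Theorem.** *Consider ARGO with a controlled masking and a $\Delta$-robust rule, under Assumptions 1, 3 and 4. Let $0<\gamma\le1/(\sqrt d\,L)$, let $\Delta V<1$, and let $\mathbb E_k|\mathcal B_k|\ge\beta>0$ at every step. Then*

$$\lim_{K\to\infty}\ \min_{k\le K}\ \mathbb E\|\nabla\mathcal L(w_k)\|^2\le R,\qquad R=\frac{d\,\Delta U}{\beta(1-\Delta V)} .$$

*In the stationary case, where $\mathbb E_k|\mathcal B_k|=\beta$ at every step, one may take $R=\Delta U/(1-\Delta V)$.*

### 5.2. Convergence analysis

The hypotheses of the main theorem hold throughout this subsection. At step $k$, write $w=w_k$ and $g=\nabla\mathcal L(w)$. We start with the error of one report.

**Lemma 1.** *For $i\in\mathcal C_j$, we have $\mathbb E_k[(X_{ij}-g_j)^2\mid\mathcal Q_j]\le U_{ij}(w)+V_i(w)\,g_j^2$.*

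*Proof.* Condition on the past, the lengths and the position of $j$ in the ordering. These determine $\mathcal Q_j$, so it suffices to prove the bound under this conditioning. The active set of worker $i$ is now uniform among the $b_i$-sets containing $j$, and is independent of its mini-batch. Hence Definition 1 applies.

Let $y(x)=\partial_j\ell(w,x)$, let $\bar y$ be its mini-batch average, and let $m=\mathbb E_{\mathcal M}X_{ij}$, with the mini-batch held fixed. Definition 1 and convexity of the square give

$$|m-\bar y|\le\epsilon_j,\qquad \mathbb E(X_{ij}-m)^2\le M'+Q'\,\mathbb E_{x\sim\mathcal S_i}y(x)^2 .$$

With $\sigma^2=M_w+Q_wg_j^2$, Assumptions 3 and 4 give

$$\mathbb E_{x\sim\mathcal S_i}y(x)^2\le\sigma^2+(|g_j|+\delta_{ij})^2,\qquad \mathbb E(\bar y-g_j)^2\le\eta_i\sigma^2+\delta_{ij}^2 .$$

The variable $X_{ij}-m$ has mean zero given the mini-batch. Using $(r+t)^2\le(1+\theta)r^2+(1+\theta^{-1})t^2$ twice, we obtain

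$$\begin{aligned}
\mathbb E(X_{ij}-g_j)^2&=\mathbb E(X_{ij}-m)^2+\mathbb E(m-g_j)^2\\
&\le M'+Q'\big(\sigma^2+(1+\theta)g_j^2+(1+\theta^{-1})\delta_{ij}^2\big)\\
&\qquad+(1+\theta)(\eta_i\sigma^2+\delta_{ij}^2)+(1+\theta^{-1})\epsilon_j^2 .
\end{aligned}$$

This equals $U_{ij}(w)+V_i(w)g_j^2$. When $\epsilon=0$ and $Q'=0$, neither use of the elementary inequality is needed, which gives the case $\theta=0$. $\square$

Adding up the coordinates gives the progress of one step.

**Lemma 2.** *At every step,*

$$\mathbb E_k\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{\gamma p_k}{2}\Big((1-\Delta V)\|g\|^2-\Delta U\Big). \tag{2}$$

*Proof.* By Assumption 1, $\nabla\mathcal L$ is Lipschitz with constant $\sqrt d\,L\le1/\gamma$. Integrating along the step, and using $a_j=0$ outside $\mathcal B_k$, we get

$$\mathcal L(w-\gamma a)-\mathcal L(w)\le-\gamma\langle g,a\rangle+\frac\gamma2\|a\|^2=\frac\gamma2\sum_{j\in\mathcal B_k}\big((a_j-g_j)^2-g_j^2\big). \tag{3}$$

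The event $j\in\mathcal B_k$ is determined by $\mathcal Q_j$. Definition 2 and Lemma 1 therefore give

$$\mathbb E_k\big[(a_j-g_j)^2\mid j\in\mathcal B_k\big]\le\Delta\sum_{i\in\mathcal C}\pi_i\big(U_{ij}(w)+V_i(w)g_j^2\big).$$

As $\pi_i\le\kappa/|\mathcal C|$, the right-hand sides sum over $j\in[d]$ to at most $\Delta(U+V\|g\|^2)$. Each event $j\in\mathcal B_k$ has probability $p_k$, so taking $\mathbb E_k$ in (3) yields (2). $\square$

Set $\rho=\gamma\beta(1-\Delta V)/d$ and $F_k=\mathbb E\mathcal L(w_k)-\mathcal L^*\ge0$. In (2), use $\beta/d\le p_k\le1$, or $p_k=\beta/d$ in the stationary case. With the corresponding value of $R$, taking expectations gives

$$F_{k+1}\le F_k-\frac\rho2\Big(\mathbb E\|\nabla\mathcal L(w_k)\|^2-R\Big). \tag{4}$$

All these expectations are finite, by induction on $k$. Both convergence rates follow from (4).

**Theorem 1** (Strongly convex convergence). *If Assumption 2 also holds, then, with $H=R/(2\mu)$,*

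$$\mathbb E\mathcal L(w_K)-\mathcal L^*\le\Big(1-\frac\beta d\mu\gamma(1-\Delta V)\Big)^{K-1}\big(\mathcal L(w_1)-\mathcal L^*-H\big)+H .$$

*Proof.* Minimizing both sides of Assumption 2 over $w'$ gives $\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L^*)$. Thus (4) implies $F_{k+1}-H\le(1-\mu\rho)(F_k-H)$. Since $\mu\le\sqrt d\,L\le1/\gamma$ and $\beta\le d$, the factor $1-\mu\rho$ is nonnegative, and we can iterate. $\square$

**Theorem 2** (Non-convex convergence). *For every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal L(w_k)\|^2\le\frac{2d\,(\mathcal L(w_1)-\mathcal L^*)}{K\beta\gamma(1-\Delta V)}+R .$$

*Proof.* Sum (4) over $k\le K$ and use $F_{K+1}\ge0$. $\square$

A minimum is at most an average, so letting $K\to\infty$ proves the main theorem.

### 5.3. Interplay with the original constants and other factors

**Corrected constants vs original constants.** In our notation, the constants of [1] are

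$$U_0=\sup_w\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\sum_{j=1}^d\big((Q'+\eta_i)M_w+M'+\delta_{ij}^2+\epsilon_j^2\big),\qquad V_0=\sup_w\frac{\sqrt d}{|\mathcal C|}\sum_{i\in\mathcal C}(Q'+\eta_i)Q_w .$$

This is the form used in its supplement. Its main text evaluates $\eta_i$ at $s_i=\tau\lambda_i/d$. That substitution can only enlarge the constants when $\tau\lambda_i/s_i\le d$ for all $i$, so the next result then covers both forms.

Our proof saves a factor $\sqrt d$ in $V$ and, in the stationary case, a factor $d/\beta$ in $R$. These savings can pay for the corrections.

**Corollary 1.** *In the stationary case of the main theorem, replace the hypothesis $\Delta V<1$ by $\Delta V_0<1$, and let $\beta_0\in(0,d]$. Then (1) holds as written under either of the following conditions:*

*(a) $\epsilon=0$, $Q'=0$ and $\kappa\le\min\{\sqrt d,\ d/\beta_0\}$;*

*(b) $\kappa\,(d^{-1/2}+\Delta Q')\le1/4$ and $4\kappa(1+Q')\le d/\beta_0$.*

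*Proof.* For (a), take $\theta=0$. Then $U=\kappa U_0\le dU_0/\beta_0$ and $V=\kappa V_0/\sqrt d\le V_0$.

For (b), take $\theta=1$. Then $U\le2\kappa(1+Q')U_0$ and $V\le2\kappa(V_0/\sqrt d+Q')$. Hence $\Delta V\le1/2$ and $R\le4\kappa(1+Q')\Delta U_0\le d\Delta U_0/\beta_0$. $\square$

Condition (a) includes balanced participation without masking error. Condition (b) concerns a large model trained through small sub-models with low relative masking noise.

**Hardware capabilities vs convergence rate.** In the stationary case, $\beta$ enters only the rate. It can be estimated by the inequality of Arnold and Groeneveld [13]. If each of the $q$ selected lengths has mean $m_b$ and variance $\sigma_b^2$ given the past, then

$$\mathbb E_k|\mathcal B_k|\ge m_b-\sigma_b\sqrt{\frac{v-1}{q-v+1}} . \tag{5}$$

To see this, let $A$ index the $r=q-v+1$ smallest selected lengths. The largest of these is $|\mathcal B_k|$. The $q$ numbers $c_i=\mathbf 1_A(i)/r-1/q$ satisfy $\sum c_i=0$ and $\sum c_i^2=1/r-1/q$, so Cauchy–Schwarz gives

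$$|\mathcal B_k|-\frac1q\sum_i b_i\ \ge\ \sum_i c_i(b_i-m_b)\ \ge\ -\sqrt{\Big(\frac1r-\frac1q\Big)\sum_i(b_i-m_b)^2}.$$

Taking expectations and applying Jensen's inequality proves (5).

The value $\beta_0$ of [1] is the larger of the minimum length $b_{\min}$ and the right-hand side of (5), evaluated at approximate moments of $\tau\lambda/s$. Our rates use the exact moments. Corollary 1 does not require the approximation to be accurate.

**Adaptive reports vs Byzantine resilience.** Suppose that Byzantine workers choose which coordinates to report after seeing all the randomness of the step. Assume that the correct lengths have a fixed law, and that the inequality of Definition 2 holds for each fixed input, as it does for any rule that is robust under every input law. We have

$$\mathcal B^-:=\{j:|\mathcal C_j|\ge v\}\ \subseteq\ \mathcal B_k\ \subseteq\ \mathcal B^+:=\{j:|\mathcal C_j|\ge v-f\}.$$

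The sum in (3) is therefore at most

$$\Delta\sum_{j\in\mathcal B^+}\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j}(X_{ij}-g_j)^2-\sum_{j\in\mathcal B^-}g_j^2 .$$

This involves only correct workers. Lemma 1 holds given $\mathcal C_j$, by conditioning on the correct lengths alone. Let $\beta^\pm=\mathbb E|\mathcal B^\pm|$, and define $\kappa^+$ as in Section 4.2 with $\mathcal B^+$ in place of $\mathcal B_k$. If $\beta^->0$, taking expectations gives (2) with $p_k=\beta^-/d$ and $\kappa=\kappa^+\beta^+/\beta^-$. The stationary forms of Theorems 1 and 2 follow with this $\kappa$ and with $\beta=\beta^-$.

## 6. Evaluation on Two Examples

Both examples have $f=0$, $q=n$ and $v=\tau=s_i=1$. The rule is the average, which is $1$-robust by convexity. Each worker holds two points with the same loss, so $M_w=Q_w=0$ and the two forms of $U_0,V_0$ coincide. The violations of (1) are strict, so they persist if the vanishing error constants are replaced by small positive ones.

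### 6.1. One fast worker

Let $d=2$ and $n\ge10$. Set $\lambda_1=2$ and $\lambda_i=1$ for $i>1$. Give worker $i$ the loss $\frac12\|w-c_i(1,1)\|^2$, where $c_1=1$ and $c_i=-1/(n-1)$ for $i>1$. Then $\nabla\mathcal L(w)=w$ and $\delta_{ij}=|c_i|$.

The masking sets inactive weights to zero. This leaves the active partial derivatives unchanged, so $\epsilon=M'=Q'=0$. Thus $U_0=2/(n-1)$, $V_0=0$ and $\beta_0\ge b_{\min}=1$. The right-hand side of (1) is at most $4/(n-1)<1/2$.

At each step, the first coordinate $j$ of the ordering is reported by everyone, so $a_j=\{w_k\}_j$. The second coordinate $j'$ is reported only by worker 1, so $a_{j'}=\{w_k\}_{j'}-1$. Starting from $w_1=(\frac12,\frac12)$, the coordinates of $w_k$ therefore always sum to $1$. Hence

$$\|\nabla\mathcal L(w_k)\|^2\ge\tfrac12$$

at every step of every execution, for every learning rate. This contradicts (1).

The faulty step is at the end of the proof of Lemma 2 in the supplement of [1], where an average over $\mathcal C_j$ is replaced by an average over $\mathcal C$. In this example $\kappa=(n+1)/2$, and our stationary bound with $\theta=0$ is $R=(n+1)/(n-1)$. Its linear dependence on $\kappa$ is thus optimal up to a constant factor.

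### 6.2. A noisy masking

Let $n=d=\lambda_1=1$, with loss $w^2/2$ and $w_1=1$. Let the masking rescale its one active weight, $z=\xi w$, where $\xi>0$ is drawn afresh with mean $1$ and variance $Q'>1$. Definition 1 holds with $\epsilon=M'=0$, so $U_0=V_0=0$ and (1) predicts a zero limit.

However, for the admissible learning rate $\gamma=2/(1+Q')<1$,

$$\mathbb E\,w_{k+1}^2=\big(1-2\gamma+\gamma^2(1+Q')\big)\,\mathbb E\,w_k^2=\mathbb E\,w_k^2 .$$

Hence $\mathbb E\|\nabla\mathcal L(w_k)\|^2=1$ for all $k$, although $\kappa=1$.

The faulty step is between (13) and (14) of the supplement, where a second moment is bounded by a variance. Our condition $\Delta V<1$ reads $(1+\theta)Q'<1$ here. It can be met for every $Q'<1$, so the threshold is sharp.

The remaining change, the parameter $\theta$, accounts for cross terms. These include the factors $2$ that appear in (6) of the supplement and are missing from its (21).

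## 7. Conclusion

The convergence of ARGO follows from one scalar error bound and one descent inequality. The argument gives the linear and sub-linear rates together, repairs the constants of the original theorem, and removes the factor $d/\beta$ from the stationary error term.

Two questions remain. (1) Can the server reweight reports so as to bring $\kappa$ close to $1$ without giving more influence to Byzantine workers? (2) For maskings that only set weights to zero, is the additional term $Q'$ in $V$ still needed?
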